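\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{\bf A Short Proof of the Mean Square Capacity Formula for
Fading Channels under a Conditional Power Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the theorem of Xu, Xie and Xiao on
mean square stabilization of a scalar LTI system with Gaussian initial state
over a channel with i.i.d.\ fading, Gaussian noise and feedback. Necessity
follows from the inequality $e^y\ge 1+y$ and one Gaussian integral. A linear
scheme meets the resulting bound at every time. The power constraint is
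imposed conditionally on the past fading, which is less than the original
necessity proof tacitly assumes. Some conditioning is indispensable: if only
the unconditional mean power is bounded, the stated condition is not necessary
unless the fading magnitude is constant, and we find the correct scalar
condition for that case. For stabilizable vector systems under the conditional
constraint, the same method shows that the necessary condition of Xu, Xie and
Xiao is also sufficient, in every dimension.
\end{abstract}

\section{Introduction}

A basic question in networked control is how good a channel must be for an
unstable plant to be stabilized across it. The data rate theorem
\cite{NairEvans} answers it for noiseless digital links, and anytime capacity
\cite{SahaiMitter} does so for moment stability over noisy links. Explicit mean
square thresholds were found for pure fading in \cite{Elia} and for additive
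Gaussian noise in \cite{Braslavsky,Freudenberg}.

Xu, Xie and Xiao \cite{XXX} combined i.i.d.\ fading $g_t$, noise of variance
$\sigma^2$ and a power limit $P$. Their main theorem says that a scalar plant
with pole $\lambda$ is mean square stabilizable by causal coding exactly when
$\lambda^2\,\E\{\sigma^2/(\sigma^2+g_t^2P)\}<1$. For necessity they follow
\cite{Freudenberg,Minero} and propagate an averaged conditional entropy power
by mutual information estimates. For sufficiency they estimate the initial
state by the scheme of \cite{SK} and obtain a controller from a lemma of
\cite{Kumar}. The later proof for block fading in \cite{Su} has the same
structure. For vector plants, \cite{XXX} leaves a gap between a necessary and a
sufficient condition. For on--off fading, \cite{XMX} closes the gap in
dimension two and for unstable eigenvalues of equal modulus; see also the
journal paper \cite{XMXX}. We know of no earlier solution in general dimension.

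Our proof freezes the whole fading sequence. The closed loop then maps the
initial state and the noises to the final state and the channel outputs, and it
multiplies volume by $|\lambda|^t$ whatever the encoder and decoder are. One
Gaussian integral turns this into the exact minimum of $\E\{x_t^2\}$. The proof
uses no entropy, mutual information or capacity theorem, and no reduction from
control to estimation.

One point in the statement needs care. The power constraint is written in
\cite{XXX} as $\E\{s_t^2\}\le P$, where $s_t$ is the channel input, but the
necessity proof there applies it conditionally on all past outputs and fading
values. We prove the theorem under that reading, and also when the conditioning
is on the past fading alone (Theorem~\ref{th:scalar}). Under the unconditional
reading, sufficiency still holds but necessity is false
(Proposition~\ref{pr:uncond}). Under either conditional reading we also recover
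the vector theorem of \cite{XXX} and close its gap (Theorem~\ref{th:vector}).

Several ingredients are classical. Our use of $e^y\ge1+y$ is the usual proof of
Gibbs' inequality, and for frozen fading the resulting bound is the Gaussian
distortion bound of information theory \cite{Cover}. The preservation of
volume, or entropy, by a causal loop underlies information-theoretic forms of
Bode's integral \cite{Zang}. The scalar scheme is that of Elias \cite{Elias}
and Schalkwijk and Kailath \cite{SK}, applied directly to the state as in
\cite{Bansal}. The contribution to the scalar theorem is the short route
through these ideas.

Section~2 fixes the model and records two elementary facts. Section~3 proves
the main theorem and then examines the unconditional constraint. Vector plants
are treated in Section~4, examples follow in Section~5, and Section~6
concludes.

\section{Problem Formulation and Preliminaries}

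The plant and the channel are
\begin{align}
x_{t+1}&=Ax_t+Bu_t, \label{plant}\\
r_t&=g_ts_t+n_t, \label{channel}
\end{align}
with $x_t\in\R^N$ and $u_t,s_t,r_t\in\R$. The pair $(A,B)$ is stabilizable and
every eigenvalue of $A$ has modulus at least one. The initial state is
$\mathcal N(0,\Sigma_0)$ with $\Sigma_0>0$, the noises $n_t$ are
$\mathcal N(0,\sigma^2)$ with $\sigma>0$, and the real gains $g_t$ have an
arbitrary common law. All these random variables are independent. Writing
$r^t=(r_0,\dots,r_t)$, and similarly for other signals, a causal
encoder/decoder pair consists of Borel maps
\[
s_t=f_t(x^t,r^{t-1},g^{t-1}),\qquad u_t=h_t(r^t,g^t).
\]
The pair is \emph{mean square stabilizing} if $\E\{\|x_t\|^2\}\to0$. This is
the model of \cite{XXX}, with its standing assumptions spelled out as in
\cite{XMX}.

A power limit $P>0$ can be imposed at each time in three ways, each of which
implies the next:
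\begin{align}
\E\{s_t^2\mid r^{t-1},g^{t-1}\}&\le P\quad\text{a.s.},\tag{P1}\label{P1}\\
\E\{s_t^2\mid g^{t-1}\}&\le P\quad\text{a.s.},\tag{P2}\label{P2}\\
\E\{s_t^2\}&\le P.\tag{P3}\label{P3}
\end{align}
The scheme in \cite{XXX} is normalized to meet \eqref{P3}. Step (g) of the
necessity proof there bounds the mutual information, given each history, by the
Gaussian capacity at power $P$. This is justified by \eqref{P1} but not by
\eqref{P3}. (A bound on the conditional variance would also do. That case
reduces to \eqref{P1} on subtracting the conditional mean, which both ends
know.) We prove necessity assuming only \eqref{P2}, and sufficiency with a
scheme that meets \eqref{P1}.

Logarithms are to base two. Put
\[
\eta_t=\frac{\sigma^2}{\sigma^2+g_t^2P},\qquad
\kappa_t=\frac{g_tP}{\sigma^2+g_t^2P}.
\]
Let $\E_g$ denote expectation with the entire sequence $g=(g_0,g_1,\dots)$ held
fixed. This leaves the law of $x_0$ and of the noises unchanged. Since $s_t$ is
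a function of $(x_0,n^{t-1},g^{t-1})$, constraint \eqref{P2} says that
$\E_g\{s_t^2\}\le P$. For almost every $g$ it therefore gives
\begin{equation}\label{output}
\E_g\{r_t^2\}=g_t^2\,\E_g\{s_t^2\}+\sigma^2\le\sigma^2/\eta_t .
\end{equation}

\begin{lemma}\label{le:volume}
For fixed $g$ and $x_0$, the map $n^{t-1}\mapsto r^{t-1}$ preserves Lebesgue
measure on $\R^t$.
\end{lemma}
\begin{proof}
Each $r_i$ is $n_i$ plus a function of $n^{i-1}$. Integrate a nonnegative Borel
function of $r^{t-1}$ over $n_{t-1}$, then over $n_{t-2}$, and so on. At each
step the substitution of $r_i$ for $n_i$ is a translation.
\end{proof}

\begin{lemma}\label{le:step}
If $\E_g\{s_t^2\}=P$, then $\E_g\{(s_t-\kappa_tr_t)r_t\}=0$ and
$\E_g\{(s_t-\kappa_tr_t)^2\}=\eta_tP$.
\end{lemma}
\begin{proof}
Expand, using $\E_g\{s_tr_t\}=g_tP$ and $\E_g\{r_t^2\}=\sigma^2+g_t^2P$.
\end{proof}

\section{Scalar Systems}

Let the plant be
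\begin{equation}\label{scalar}
x_{t+1}=\lambda x_t+u_t,\qquad |\lambda|\ge1,\qquad
\E\{x_0^2\}=\sigma_0^2>0 .
\end{equation}

\begin{theorem}\label{th:scalar}
Under either \eqref{P1} or \eqref{P2}, the plant \eqref{scalar} is mean square
stabilizable over the channel \eqref{channel} if and only if
\begin{equation}\label{main}
\log|\lambda|<C_{\mathrm{MSC}}
:=-\frac12\log\E\Big\{\frac{\sigma^2}{\sigma^2+g_0^2P}\Big\}.
\end{equation}
More precisely, the minimum of $\E\{x_t^2\}$ is
$\sigma_0^2(\lambda^2\E\{\eta_0\})^t$, and one pair attains it for all $t$.
\end{theorem}

Define
\[
v_t=\sigma_0^2\,\lambda^{2t}\,\eta_0\cdots\eta_{t-1}.
\]
By independence, $\E\{v_t\}=\sigma_0^2(\lambda^2\E\{\eta_0\})^t$, which tends
to zero exactly when \eqref{main} holds. So it is enough to show that
$\E_g\{x_t^2\}\ge v_t$ for every pair satisfying \eqref{P2}, with equality for
one pair satisfying \eqref{P1}.

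\subsection{Proof of Necessity}\label{se:nec}

Fix $g$ and $t$. We may assume that $\E_g\{x_t^2\}$ is finite. Take any number
$v>\E_g\{x_t^2\}$ and set
\[
Z=\frac{x_0^2}{\sigma_0^2}+\sum_{i<t}\frac{n_i^2}{\sigma^2},\qquad
W=\frac{x_t^2}{v}+\sum_{i<t}\frac{\eta_ir_i^2}{\sigma^2}.
\]
By \eqref{output}, $\E_g\{W\}\le t+1=\E_g\{Z\}$. The density of
$(x_0,n^{t-1})$ is $c\,e^{-Z/2}$, where
$1/c=(2\pi)^{(t+1)/2}\sigma_0\sigma^t$. Hence
\begin{equation}\label{key}
1\overset{(a)}{\le}\E_g\{e^{(Z-W)/2}\}
=c\int e^{-W/2}\,dx_0\,dn^{t-1}
\overset{(b)}{=}\frac{c}{|\lambda|^t}\int e^{-W/2}\,dx_t\,dr^{t-1}
\overset{(c)}{=}\sqrt{\frac{v}{v_t}} .
\end{equation}
Step $(a)$ is $e^y\ge1+y$. In $(b)$, note that $x_t$ is $\lambda^tx_0$ plus a
function of $r^{t-1}$. For fixed $x_0$ we replace $n^{t-1}$ by $r^{t-1}$ using
Lemma~\ref{le:volume}, and then for fixed $r^{t-1}$ we replace $x_0$ by $x_t$.
Step $(c)$ is a product of $t+1$ one-dimensional Gaussian integrals. Thus
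$v\ge v_t$ whenever $v>\E_g\{x_t^2\}$, that is, $\E_g\{x_t^2\}\ge v_t$. \qed

\subsection{Proof of Sufficiency}\label{se:suf}

Both ends know $v_t$, which depends only on $g^{t-1}$. Use
\begin{equation}\label{scheme}
s_t=\sqrt{P/v_t}\;x_t,\qquad u_t=-\lambda\sqrt{v_t/P}\;\kappa_tr_t ,
\end{equation}
so that $x_{t+1}=\lambda\sqrt{v_t/P}\,(s_t-\kappa_tr_t)$. For fixed $g$, all
signals are centered and jointly Gaussian. We claim that $x_t$ has variance
$v_t$ and is independent of $r^{t-1}$. This holds for $t=0$. If it holds for
$t$, then by Lemma~\ref{le:step} the state $x_{t+1}$ has variance
$\lambda^2\eta_tv_t=v_{t+1}$ and is uncorrelated with $r_t$. Being a linear
combination of $x_t$ and $n_t$, it is also uncorrelated with $r^{t-1}$. The
claim follows, and it gives both $\E_g\{x_t^2\}=v_t$ and \eqref{P1}. This
completes the proof of Theorem~\ref{th:scalar}. \qed

\begin{remark}
If only \eqref{P3} is required, sufficiency needs no feedback link. Replace
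$v_t$ in \eqref{scheme} by the constant $\E\{v_t\}$. The computation of
Lemma~\ref{le:step}, conditioned on $g_t$ alone, gives inductively
$\E\{s_t^2\}=P$ and $\E\{x_t^2\}=\E\{v_t\}$.
\end{remark}

\subsection{The Unconditional Power Constraint}

The next result is not used in the proof of either theorem. It shows that
Theorem~\ref{th:scalar} cannot be extended to \eqref{P3}, because the encoder
can then spend extra power after rare runs of bad fading. For on--off fading,
this phenomenon and the use of a rarely entered high-power mode go back to the
work of Sahai and Xu \cite{SahaiXu} on anytime reliability.

\begin{proposition}\label{pr:uncond}
Under \eqref{P3}, the plant \eqref{scalar} is mean square stabilizable over the
channel \eqref{channel} if and only if
\begin{equation}\label{uncond}
\log|\lambda|<C_{\mathrm{Sh}}:=-\tfrac12\E\{\log\eta_0\}
\qquad\text{and}\qquad \lambda^2\Pr(g_0=0)<1 .
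\end{equation}
If $|g_0|$ is not almost surely constant, some $\lambda$ satisfies
\eqref{uncond} and $\log|\lambda|>C_{\mathrm{MSC}}$.
\end{proposition}

\begin{proof}
Write $\eta_i(p)=\sigma^2/(\sigma^2+g_i^2p)$. Sections~\ref{se:nec} and
\ref{se:suf} work with $g$ fixed, so they remain valid when the power at time
$i$ is a function $P_i$ of $g^{i-1}$ (positive, in the case of the scheme).

For necessity take $P_i=\E_g\{s_i^2\}$, which gives
\[
\E\{x_t^2\}\ge\sigma_0^2\lambda^{2t}\,\E\Big\{\prod_{i<t}\eta_i(P_i)\Big\}.
\]
The product equals one when $g_0=\dots=g_{t-1}=0$, so the second condition in
\eqref{uncond} is necessary. For the first we may assume
$C_{\mathrm{Sh}}<\infty$. The function $-\log\eta_i(p)$ is concave and
nondecreasing in $p$, and $P_i$ is independent of $g_i$ with mean at most $P$.
Hence $\E\{-\log\eta_i(P_i)\}\le2C_{\mathrm{Sh}}$. By Jensen's inequality the
expected product is at least $2^{-2tC_{\mathrm{Sh}}}$, so the first condition
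is necessary too.

For sufficiency, monotone and dominated convergence provide $\mu>|\lambda|$ and
$0<p<P<Q$ with
\[
\E\{\log(\mu^2\eta_0(p))\}<0,\qquad \rho:=\mu^2\E\{\eta_0(Q)\}<1 .
\]
Given a threshold $H>0$, put $z_0=1$ and $z_{t+1}=\mu^2\eta_t(P_t)z_t$, where
$P_t=p$ if $z_t\le H$ and $P_t=Q$ otherwise. The scheme \eqref{scheme} with
these powers has $\E_g\{x_t^2\}=\sigma_0^2(\lambda/\mu)^{2t}z_t$. Since
$\E\{z_{t+1}\}\le\mu^2H+\rho\,\E\{z_t\}$, the means $\E\{z_t\}$ are bounded,
and so $\E\{x_t^2\}\to0$. Moreover
\[
z_t\le z^*:=\sup_{j\ge0}\prod_{i<j}\big(\mu^2\eta_i(p)\big).
\]
The variable $z^*$ does not depend on $H$, and it is almost surely finite by
the strong law of large numbers. For large $H$ we therefore have
$\E\{s_t^2\}=\E\{P_t\}\le p+Q\Pr(z^*>H)\le P$ for all $t$.

Finally, if $|g_0|$ is not constant, then $C_{\mathrm{MSC}}<C_{\mathrm{Sh}}$ by
the strict Jensen inequality, and $\E\{\eta_0\}>\Pr(g_0=0)$. So \eqref{uncond}
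holds when $\log|\lambda|$ is slightly above $C_{\mathrm{MSC}}$.
\end{proof}

\section{Vector Systems}

List the eigenvalues of $A$, with multiplicity, so that
$|\lambda_1|\ge\dots\ge|\lambda_N|\ge1$. Put
\[
L_k=\sum_{i=1}^k\log|\lambda_i|,\qquad
C_k=-\frac k2\log\E\{\eta_0^{1/k}\}.
\]

\begin{theorem}\label{th:vector}
Under either \eqref{P1} or \eqref{P2}, the plant \eqref{plant} is mean square
stabilizable over the channel \eqref{channel} if and only if
\begin{equation}\label{vec}
L_k<C_k\qquad\text{for }k=1,\dots,N .
\end{equation}
\end{theorem}

This contains both parts of \cite[Theorem~2]{XXX}. The necessary condition
there asks that $\sum\log|\lambda_i|<C_k$ for each selection of $k\ge1$
eigenvalues that is closed under conjugation, and every such sum is at most
$L_k$. The sufficient condition there is $L_N<C_1$. It implies \eqref{vec},
since $L_k\le L_N$ and, by Jensen's inequality, $C_1\le C_k$. The necessity
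argument below derives \eqref{vec} from the inequalities for selections closed
under conjugation, so the necessary condition of \cite{XXX} is in fact
equivalent to \eqref{vec}.

In place of a time-sharing schedule, our encoder always sends the direction of
largest error variance. This is the best linear rule for a single channel use
\cite{Lee}, and it is analogous to serving the most delayed queue first
\cite{Stolyar}. We use Horn's inequality \cite[Theorem~3.3.4]{HJ}: if
$\pi_k(X)$ is the product of the $k$ largest singular values of a square matrix
$X$, then $\pi_k(XY)\le\pi_k(X)\pi_k(Y)$.

\begin{proof}
Put $A$ in real Jordan form, ordered by decreasing modulus. It is then block
upper triangular, and each diagonal block is either a real eigenvalue or
$|\lambda_i|$ times a $2\times2$ rotation. Rescaling the coordinates block by
block makes the entries outside these blocks as small as we wish. Hence the
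singular values of $A$ can be taken arbitrarily close to
$|\lambda_1|,\dots,|\lambda_N|$.

\emph{Necessity.} First let $k$ be an index at which a diagonal block ends, and
let $A_k$ be the leading $k\times k$ submatrix of $A$. Since $\Sigma_0>0$, for
small $\delta>0$ we can realize $x_0$ as $w+\delta(z,0)$, where $z$ is standard
Gaussian in $\R^k$ and $w$ is an independent Gaussian vector. Fix $g$. The
vector $y$ of the first $k$ coordinates of $x_t$ is $\delta A_k^tz$ plus a
function of $(w,r^{t-1})$. For $v>\E_g\{\|y\|^2\}/k$ set
\[
Z=\|z\|^2+\sum_{i<t}\frac{n_i^2}{\sigma^2},\qquad
W=\frac{\|y\|^2}{v}+\sum_{i<t}\frac{\eta_ir_i^2}{\sigma^2},
\]
so that $\E_g\{W\}\le k+t=\E_g\{Z\}$. For each fixed $w$, change variables from
$(z,n^{t-1})$ to $(y,r^{t-1})$ as in \eqref{key}. The value of the integral
does not depend on $w$, and we obtain
\[
1\le\E_g\{e^{(Z-W)/2}\}
=\frac{v^{k/2}}{\delta^k\,|\det A_k|^t\,(\eta_0\cdots\eta_{t-1})^{1/2}} .
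\]
Solving for $v$, letting $v$ decrease to $\E_g\{\|y\|^2\}/k$ and averaging over
$g$ gives
\[
\E\{\|x_t\|^2\}\ge k\delta^2\big(|\det A_k|^{2/k}\,\E\{\eta_0^{1/k}\}\big)^t .
\]
As $\log|\det A_k|=L_k$, stability forces $L_k<C_k$.

Any other $k$ splits a $2\times2$ block. Set $L_0=C_0=0$. The case just proved
gives
\[
2L_k=L_{k-1}+L_{k+1}<C_{k-1}+C_{k+1}\le2C_k .
\]
For $k=1$ the last step follows from $\eta_0\le\eta_0^{1/2}$. For $k\ge2$ it is
H\"older's inequality applied to
$\eta_0^{1/k}=(\eta_0^{1/(k-1)})^{(k-1)/(2k)}\,(\eta_0^{1/(k+1)})^{(k+1)/(2k)}$.

\emph{Sufficiency.} By \eqref{vec} we can choose the coordinates so that
$b_k:=\pi_k(A)^{2/k}$ satisfies $b_k\E\{\eta_0^{1/k}\}<1$ for all $k$. Choose
$K$ so that $A+BK$ has spectral radius less than one. Both ends keep an
estimate $\hat x_t$ and a matrix $\Sigma_t>0$, starting from $0$ and
$\Sigma_0$. At time $t$, let $p_1\ge\dots\ge p_N$ be the eigenvalues of
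$\Sigma_t$, and let $q$ be a unit eigenvector for $p_1$, chosen by a fixed
Borel rule. With $e_t=x_t-\hat x_t$, use
\begin{gather*}
s_t=\sqrt{P/p_1}\;q'e_t,\qquad u_t=K\hat x_t,\qquad
\hat x_{t+1}=A\big(\hat x_t+\sqrt{p_1/P}\,\kappa_tr_t\,q\big)+Bu_t,\\
\Sigma_{t+1}=A\Sigma_t^+A',\qquad \Sigma_t^+=\Sigma_t-(1-\eta_t)p_1qq' .
\end{gather*}
Then $\Sigma_t$ is a bounded function of $g^{t-1}$ for each $t$, and
\[
e_{t+1}=A\big[(I-qq')e_t+\sqrt{p_1/P}\,(s_t-\kappa_tr_t)\,q\big].
\]
Fix $g$, so that all signals are centered and jointly Gaussian. Suppose that
$e_t$ has covariance $\Sigma_t$ and is independent of $r^{t-1}$, as holds for
$t=0$. Since $q$ is an eigenvector, $(I-qq')e_t$ is independent of $(s_t,n_t)$.
By Lemma~\ref{le:step}, the bracket has covariance $\Sigma_t^+$ and is
uncorrelated with $r_t$. It is linear in $(e_t,n_t)$, and hence uncorrelated
with $r^{t-1}$. So the supposition holds for all $t$. In particular \eqref{P1}
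holds, and $\E\{\|e_t\|^2\}=\E\{\operatorname{tr}\Sigma_t\}$.

Let $M_{k,t}=(p_1\cdots p_k)^{1/k}$ and $M_{N+1,t}=0$. The eigenvalues of
$\Sigma_t^+$ are $\eta_tp_1,p_2,\dots,p_N$. The geometric mean of the $k$
largest of them is either $\eta_t^{1/k}M_{k,t}$ or, when $k<N$, possibly
$(p_2\cdots p_{k+1})^{1/k}$. The latter is at most $M_{k+1,t}$, because
including the largest number $p_1$ cannot lower a geometric mean. Horn's
inequality gives $\pi_k(\Sigma_{t+1})\le\pi_k(A)^2\pi_k(\Sigma_t^+)$, and
$\eta_t$ is independent of $\Sigma_t$. Therefore
\[
\E\{M_{k,t+1}\}\le b_k\E\{\eta_0^{1/k}\}\,\E\{M_{k,t}\}+b_k\,\E\{M_{k+1,t}\}.
\]
This system is triangular, with diagonal coefficients less than one. Taking
$k=N,N-1,\dots,1$ in turn shows that $\E\{M_{k,t}\}\to0$. Hence
$\E\{\|e_t\|^2\}\le N\,\E\{M_{1,t}\}\to0$. Finally,
$x_{t+1}=(A+BK)x_t-BKe_t$ is a stable system whose input tends to zero in
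$L^2$, so $x_t\to0$ in $L^2$.
\end{proof}

\section{Numerical Illustrations}

We take the channel of the vector example in \cite{XXX}: $P=\sigma^2=1$, with
$g_t=0$ with probability $0.8$ and $g_t=1$ otherwise.

\subsection{Scalar Systems}

Here $\E\{\eta_0\}=0.9$ and $C_{\mathrm{Sh}}=0.1$. The stabilizable range is
$\lambda^2<1/0.9\approx1.111$ under \eqref{P1} or \eqref{P2}, and
$\lambda^2<2^{0.2}\approx1.149$ under \eqref{P3}. Thus $\lambda=1.06$ violates
\eqref{main}, yet it can be stabilized with $\E\{s_t^2\}\le1$ for all $t$. This
example does not depend on the feedback link. In our scheme
$x_{t+1}=\lambda x_t$ holds, almost surely, exactly when $g_t=0$, so the
encoder can read the past fading from the state.

\subsection{Vector Systems}

For this channel $(C_1,C_2,C_3)\approx(0.0760,\,0.0871,\,0.0912)$. Consider a
controllable plant of order three whose values of $\log|\lambda_i|$ are
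$0.070$, $0.015$ and $0.005$. Then $(L_1,L_2,L_3)=(0.070,\,0.085,\,0.090)$, so
the plant is stabilizable under \eqref{P1} by Theorem~\ref{th:vector}. The
sufficient condition $L_3<C_1$ of \cite{XXX} fails for it.

\section{Conclusion}

With the power limited conditionally on the past fading, the mean square
capacity formula of \cite{XXX} follows from the single computation \eqref{key}
and the linear scheme \eqref{scheme}. The same computation, together with
transmission along the direction of largest variance, gives the exact
stabilizability region in every dimension. With only the unconditional mean
power limited, the scalar condition is \eqref{uncond} instead. We have not
treated vector plants under that constraint, or plants with process noise.

\end{document}
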